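# Edge-Robust Graph Convolutional Networks: Capacity and Generalization at Any Depth and Width

Claude

*Autonomous unpublished manuscript*

## Abstract

Existing generalization bounds for adversarially trained Graph Convolutional Networks (GCNs) deteriorate with weight norms, depth and attack budget. We show that robustness to structure attacks limits capacity by itself. Consider node classification on a fixed graph with $N$ nodes and maximum degree $\Delta$, against an adversary who may flip $\epsilon\le\Delta$ edges at every node. Networks whose last layer is a graph convolution can robustly shatter only $O(N\Delta/\epsilon^2)$ nodes, whatever their depth, width and weights. For $\sqrt\Delta\le\epsilon\le c\Delta$, one-layer networks attain this bound on suitable graphs. Consequently, with $n$ i.i.d. labeled nodes and a fixed number of classes, the robust 0–1 test error exceeds the robust training error by at most $\widetilde O(\sqrt{N\Delta/(\epsilon^2n)})$ plus the probability that a node's prediction is unstable under attack. The last term needs no labels and cannot be omitted. For two classes and $\epsilon\ge C\sqrt{\Delta\ln N}$, we further show that a one-layer GCN with one-hot features reproduces, at budget $\Omega(\epsilon)$, all but $O(N\Delta^2/\epsilon^3)$ robust predictions of any such network. The resulting threshold $\epsilon\asymp\Delta^{2/3}$ is optimal in the worst case.

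## 1 Introduction

GCNs are a standard model for node classification [Kipf and Welling, 2017], but inserting or deleting a few edges can change their predictions. Adversarial training responds by minimizing the worst-case loss over perturbed graphs [Xu et al., 2019; Gosch et al., 2023]. The basic statistical question is when robustness on the labeled nodes says anything about the other nodes.

Cao et al. (2025a) study this question through uniform stability. For $\epsilon$ edge flips per node and a normalized filter, their bound contains a term of order $\epsilon/d_{\min}$ that does not vanish with the sample size. It also depends exponentially on the depth and the number of iterations. Bounds based on covering numbers or PAC-Bayes analysis likewise control the network through its weights and charge extra for the attack (Table 1). They do not determine which of these dependencies are real.

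We take a different route. A graph convolution must send its output through the *attacked* adjacency matrix. If the adversary can give that matrix a kernel vector whose signs agree with the labels, then some node is misclassified, whatever the hidden layers compute. We use discrepancy theory to determine when this is possible. Our contributions concern a fixed graph, the per-node robust 0–1 loss, and networks that end in a graph convolution.

- We prove that the robust capacity is $O(N\Delta/\epsilon^2)$ on every graph, which is tight in the worst case for $\sqrt\Delta\le\epsilon\le c\Delta$. If each node's budget is a fraction $\rho$ of its degree, the capacity is $O(N/(\rho^2d_{\min}))$.
- We derive a generalization bound that holds for all such networks at once. Its complexity term does not involve depth, width, weights or training time, and it *decreases* with the budget. The bound also contains a label-free instability term, which we prove necessary.
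- For two classes and $\epsilon\gg\Delta^{2/3}+\sqrt{\Delta\ln N}$, we show that one layer with one-hot features matches any depth on almost all nodes, up to a constant factor in the budget. At $\epsilon\asymp\Delta^{2/3}$, we separate four layers from one.

| Reference | Task | Analysis tool | Needs weight norms | Complexity term as budget grows |
|---|---|---|---|---|
| Sun and Lin (2024) | Graph | PAC-Bayes | Yes | Increases |
| Liang et al. (2026) | Graph | PAC-Bayes | Yes | Increases |
| Cao et al. (2025a) | Node | Uniform stability | Yes | Increases |
| Cao et al. (2025b) | Node | Covering numbers | Yes | Increases |
| Theorem 2 | Node | Discrepancy | No | Decreases |

Table 1: Adversarial generalization bounds for graph networks. Losses and attack models differ between rows, and our bound includes the label-free term.

## 2 Related Work

**Structure attacks and adversarial training.** Local edge budgets appear in certification [Bojchevski and Günnemann, 2019] and in adversarial training [Gosch et al., 2023]. Gosch et al. observe that, on a fixed graph, any classifier becomes perfectly robust when a wrapper replaces its input by the memorized clean graph. Our results show that such a memory cannot in general be built into a network that ends in a convolution over the attacked graph.

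**Robust learning with unlabeled data.** Our notion of capacity is the dimension $\mathrm{VC}_{\mathcal U}$ introduced by Montasser et al. (2019). Attias et al. (2022) show that it governs the number of labels needed for realizable semi-supervised robust learning. They use the partial concept classes of Alon et al. (2021). Splitting robust error into an accuracy term and a label-free term is also established [Zhang et al., 2019; Zhai et al., 2019]. Our passage from capacity to generalization follows these works. The new results are the value of the capacity for unrestricted GCNs and the two thresholds.

**Discrepancy and resilience.** Our capacity bound is a statement about local resilience [Sudakov and Vu, 2008] of linear independence. Ferber et al. (2019) study the rank of random matrices under a global budget. We use the partial coloring method [Beck, 1981; Spencer, 1985] and an odd-cycle rounding idea of Fulkerson et al. (1965). The minimax step for depth resembles the hard-core lemma [Impagliazzo, 1995], and our constructions use an embedding of the type found by Kashin (1977).

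## 3 Problem Setting

**Notations.** The letters $C,c$ and the symbols $O,\Omega$ refer to absolute positive constants. Fix a simple undirected graph with node set $V$, $|V|=N$, and adjacency matrix $\mathbf A$. Put $\bar{\mathbf A}=\mathbf A+\mathbf I$. The closed neighborhood of $v$ is $\mathcal N(v)$. Degrees include the self-loop, so $d_v=|\mathcal N(v)|$, $\Delta=\max_vd_v$ and $d_{\min}=\min_vd_v$.

Given budgets $b_v>0$, the attack set $\mathcal B$ consists of all symmetric matrices $\mathbf M\in\{0,1\}^{V\times V}$ with unit diagonal such that
$$\sum_u|M_{vu}-\bar A_{vu}|\le b_v\qquad\text{for every }v.$$
The *uniform budget* $b_v=\epsilon$ is the row-sum constraint of Cao et al. (2025a), restricted to undirected graphs.

A classifier $f$ assigns to each $\mathbf M$ and $v$ a class $f(\mathbf M,v)\in[q]$ or a tie, which counts as an error. We say that $f$ *certifies* $y$ at $v$, and write $f^\star(v)=y$, if $f(\mathbf M,v)=y$ for all $\mathbf M\in\mathcal B$. If no class is certified, we write $f^\star(v)=\star$.

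The training set $S=\{(v_i,y_i)\}_{i=1}^n$ is drawn i.i.d. from an arbitrary distribution $\mathcal D$ on $V\times[q]$. The adversarial population and empirical risks are
$$\widetilde{\mathcal R}_{\mathcal D}(f)=\Pr_{\mathcal D}[f^\star(v)\ne y],\qquad \widetilde{\mathcal R}_S(f)=\frac1n\sum_{i=1}^n\mathbf 1[f^\star(v_i)\ne y_i].$$
The instability $\operatorname{Unc}(f)=\Pr_{\mathcal D}[f^\star(v)=\star]$ depends only on the node marginal of $\mathcal D$.

For two classes $\pm1$, a *one-layer GCN* predicts the sign of $(\mathbf{Mz})_v+a$ for fixed $\mathbf z\in\mathbb R^V$ and $a\in\mathbb R$. This corresponds to one-hot features, the unnormalized filter and a bias.

## 4 Main Result

We define robust capacity, state our assumptions, and then present the bounds. All proofs are in the appendices.

### 4.1 Robust Capacity

**Definition 1 (Robust Capacity).** *A family of classifiers shatters $\Omega\subseteq V$ if every labeling $\Omega\to\{1,2\}$ is certified on $\Omega$ by some member. Its robust capacity is the largest size of a shattered set.*

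### 4.2 Assumptions

**Assumption 1.** *For every $\mathbf M\in\mathcal B$ there are $\mathbf Z\in\mathbb R^{V\times q}$ and $\mathbf a\in\mathbb R^q$, depending arbitrarily on $\mathbf M$, such that $f(\mathbf M,v)=y$ only if entry $y$ is the strict maximum of row $v$ of $\mathbf{MZ}+\mathbf 1\mathbf a^\top$.*

We write $\mathcal F$ for the family of all such classifiers and $\operatorname{cap}$ for its robust capacity.

**Assumption 2.** *There are $b>0$ and $\rho\in(0,1]$ with $\max\{b,\rho d_v\}\le b_v\le N$ for all $v$.*

**Remarks.** Assumption 1 covers every network $\mathbf X_j=\sigma(g\mathbf X_{j-1}\mathbf W_j)$, $1\le j\le K$, whose output activation is nondecreasing or a softmax. Indeed, the unnormalized, symmetric and random walk filters all have the form $g=\boldsymbol\Lambda_1\mathbf M\boldsymbol\Lambda_2$ with positive diagonal factors, so we can take $\mathbf Z=\boldsymbol\Lambda_2\mathbf X_{K-1}\mathbf W_K$. Earlier layers may even use attention or graph purification. The assumption excludes an MLP after the last convolution and a skip connection around it.

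### 4.3 Capacity and Generalization Bounds

#### Capacity

For disjoint nonempty sets $P,Q$ of equal size, put $\boldsymbol\chi=\mathbf 1_P-\mathbf 1_Q$. We call $\mathbf s=\bar{\mathbf A}\boldsymbol\chi$ their *imbalance*. The pair is *cancelable* if $\mathbf M\boldsymbol\chi=\mathbf 0$ for some $\mathbf M\in\mathcal B$.

No $f\in\mathcal F$ certifies one class on $P$ and another on $Q$ when the pair is cancelable. Under that attack, the difference $\mathbf{Mz}+a\mathbf 1$ of the two score columns would be positive on $P$ and negative on $Q$, whereas
$$\boldsymbol\chi^\top(\mathbf{Mz}+a\mathbf 1)=0.\tag{1}$$
The cancellation must be exact, since unbounded weights can amplify any residual. The first lemma makes an approximate cancellation exact, and the second finds an approximate one.

**Lemma 1.** *Let $|P|=|Q|=h\ge2$, $\Gamma=P\cup Q$ and $\tau=\max_{u\in\Gamma}|s_u|$. There is a symmetric 0–1 matrix $\mathbf M$ with unit diagonal and $\mathbf M\boldsymbol\chi=\mathbf 0$ that differs from $\bar{\mathbf A}$ in $|s_u|$ entries of each row $u\notin\Gamma$, and in at most $\|\mathbf s\|_1/h+82\tau+2$ entries of each row in $\Gamma$.*

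**Lemma 2.** *Let $U\subseteq V$ have $2m$ nodes, where $m\ge28$. Suppose that numbers $\tau_u>0$ satisfy $\sum_u|\mathcal N(u)\cap U|/\tau_u^2\le m/360$. Then there are disjoint $P,Q\subseteq U$ with $|P|=|Q|>m/4$ such that*
$$|s_u|\le\tau_u\ \text{ for all }u,\qquad\|\mathbf s\|_1\le4\Big(N\sum_{v\in U}d_v\Big)^{1/2}.$$

**Theorem 1 (Robust Capacity of GCNs).** *Under Assumptions 1 and 2, every graph satisfies $\operatorname{cap}\le CN/(\rho b)$. In particular,*

*(a) for a uniform budget $\epsilon\le\Delta$, we have $\operatorname{cap}\le CN\Delta/\epsilon^2$;*

*(b) for budgets $b_v=\rho d_v$, we have $\operatorname{cap}\le CN/(\rho^2d_{\min})$.*

**Remarks.** Without attacks, one-layer GCNs shatter all $N$ nodes whenever $\bar{\mathbf A}$ is invertible. Once $\epsilon\gg\sqrt\Delta$, networks of any size shatter only $o(N)$ nodes. If $d_{\min}=\Omega(N)$, part (b) gives capacity $O(\rho^{-2})$, independent even of the graph size.

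#### Generalization

Fix any $\kappa\in[1,N]$ with $\kappa\ge\operatorname{cap}$. Theorem 1 allows $\kappa=\min\{N,CN/(\rho b)\}$.

**Lemma 3** (after Alon et al., 2021)**.** *There is a set $\mathcal C$ of labelings $V\to[q]$, depending only on the graph and the budgets, with $\ln|\mathcal C|\le q^2\kappa\ln^2(eN/\kappa)$. For every $f\in\mathcal F$, some member of $\mathcal C$ agrees with $f^\star$ at all certified nodes.*

**Theorem 2 (Adversarial Generalization of GCNs).** *Let $\delta\in(0,1)$ and*
$$\alpha=\frac{q^2\kappa\ln^2(eN/\kappa)+\ln(1/\delta)}{n}.$$
*With probability at least $1-\delta$, all $f\in\mathcal F$ simultaneously satisfy*
$$\widetilde{\mathcal R}_{\mathcal D}(f)\le\widetilde{\mathcal R}_S(f)+\operatorname{Unc}(f)+\sqrt{2\alpha\widetilde{\mathcal R}_S(f)}+2\alpha.$$

**Corollary 1.** *Suppose that the node marginal is known. Let $\hat f$ minimize $\widetilde{\mathcal R}_S+\operatorname{Unc}$ over a fixed family $\mathcal F_0\subseteq\mathcal F$, and let $\mathrm{OPT}=\min_{\mathcal F_0}\widetilde{\mathcal R}_{\mathcal D}$. With probability at least $1-2\delta$,*
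$$\widetilde{\mathcal R}_{\mathcal D}(\hat f)\le2\,\mathrm{OPT}+5\sqrt\alpha.$$
*If $\mathrm{OPT}=0$, the bound improves to $2\alpha$.*

**Remarks.** When $\alpha$ is small, robust overfitting can only appear as instability, which can be measured without labels. This holds for every optimizer and every number of iterations. Theorem 2 remains valid when $f^\star$ is replaced throughout by any restriction of it. It therefore also covers sound but incomplete certificates, and joint attacks on edges and features. It does not cover risks estimated by a heuristic attack.

#### Depth

**Theorem 3 (Reduction to One Layer).** *Consider two classes $\pm1$ and a uniform budget with $800\sqrt{\Delta\ln N}\le\epsilon\le\Delta$. For every $f\in\mathcal F$ there are $\mathbf z\in[-1,1]^V$ and $a\in\mathbb R$ such that*
$$f^\star(v)\big((\bar{\mathbf A}\mathbf z)_v+a\big)\ge\epsilon/500$$
*at all but $CN\Delta^2/\epsilon^3$ of the nodes certified by $f$. At these nodes the one-layer GCN $(\mathbf z,a)$ certifies the same labels with budget $\epsilon/1000$.*

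**Remarks.** A deep network may detect the attack and choose its last hidden representation in response. For $\epsilon\gg\Delta^{2/3}$, Theorem 3 says that one fixed representation does almost as well, at a constant cost in the budget. This gives an efficient learner whose guarantee has no instability term.

**Corollary 2.** *Under the conditions of Theorem 3, suppose that the node marginal is uniform. Let $\mathrm{OPT}$ be the least adversarial risk in $\mathcal F$ at budget $\epsilon$. A linear program computes from $S$ a one-layer GCN whose expected adversarial risk at budget $\epsilon/1000$ is*
$$O\bigg(\frac\Delta\epsilon\Big(\mathrm{OPT}+\frac{\Delta^2}{\epsilon^3}\Big)+\sqrt{\frac{N\Delta}{\epsilon^2n}}\bigg).$$

## 5 Tightness

We test the bounds against constructions, all with two classes and uniform budgets.

**Budget and sample size.** The first construction matches Theorem 1 up to constants. It also matches the case $\mathrm{OPT}=0$ of Corollary 1 up to logarithms.

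**Theorem 4.** *For integers $\Delta\le N$ and $1\le\epsilon\le c\Delta$, there is a graph on $N$ nodes, with all degrees in $[\Delta/5,\Delta]$, on which one-layer GCNs shatter*
$$k\ge c\min\{N,\,N\Delta/\epsilon^2\}$$
*nodes at budget $\epsilon$. For each $n\ge k$ there is a node marginal with the following property. Every learner, even one that knows this marginal, has expected adversarial risk at least $k/(16n)$ for some labeling on which a one-layer GCN has zero adversarial risk.*

**Number of layers and regularization.** The second construction shows that the exponent $2/3$ in the threshold of Theorem 3 is optimal, and that $\operatorname{Unc}$ is needed in Theorem 2.

**Theorem 5.** *There are arbitrarily large graphs with $\Delta\ge N/2$, a set $V_0$ of $\Omega(N)$ nodes, and a labeling $\mathbf y$ of $V_0$, such that the following hold with $\epsilon=\Delta^{2/3}/15$.*

*(a) A four-layer ReLU GCN with one-hot features, the unnormalized filter and unrestricted width certifies $\mathbf y$ on all of $V_0$ at budget $\epsilon$.*

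*(b) No one-layer GCN certifies $\mathbf y$ on more than two thirds of $V_0$, even at budget $C\sqrt\Delta$.*

*(c) For every subset of $V_0$, a network as in (a) certifies $\mathbf y$ on that subset at budget $\epsilon$ and misclassifies all other nodes of $V_0$ on the clean graph.*

In (c), sample $n=\lceil N^{0.9}\rceil$ nodes uniformly from $V_0$. We may take $\kappa=O(N^{2/3})$, so $\alpha\to0$. Yet the adversarial training risk is zero and the adversarial population risk tends to one.

## 6 Conclusions

For networks that end in a graph convolution, the edge budget acts as a regularizer with two worst-case thresholds. Robust memorization of a constant fraction of the nodes ends at $\epsilon\asymp\sqrt\Delta$. For two classes and $\Delta\gg\ln^3N$, the advantage of depth ends at $\epsilon\asymp\Delta^{2/3}$, up to a constant factor in the budget.

The generalization bounds are informative only when $n\gg N/(\rho b)$, and our constants are large. They describe graphs of large degree and give no numerical guarantee for sparse citation benchmarks. We also make no efficiency claim for the minimization in Corollary 1.

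## A Proofs for Capacity

### Proof of Lemma 1

*Rows outside $\Gamma$.* For $u\notin\Gamma$ with $s_u\neq0$, exactly $h+|s_u|$ of the pairs $uv$, $v\in\Gamma$, move $s_u$ one step toward zero when flipped. Process these nodes $u$ in turn. For each, flip $|s_u|$ such pairs, avoiding the $h$ nodes of $\Gamma$ used most often so far. Every chosen endpoint has previously been used at most $\|\mathbf s\|_1/h$ times. Hence each row in $\Gamma$ receives at most $\|\mathbf s\|_1/h+1$ changes. The imbalance on $\Gamma$ is unaffected, because $\chi_u=0$.

*Reformulation inside $\Gamma$.* Define a graph $\mathbf H$ on $\Gamma$ by $H_{uv}=A_{uv}$ if $\chi_u=\chi_v$, and $H_{uv}=1-A_{uv}$ otherwise. Then
$$\deg_H(u)=h-1+t_u,\qquad t_u=\chi_us_u.$$
It suffices to make $\mathbf H$ regular of degree $h-1$ with at most $82\tau+1$ changes per node. We may assume $\tau\ge1$.

*A fractional solution.* Put $\theta=\min\{1,10\tau/h\}$ and $p_u=-(1-\theta)t_u/\theta$, so that $|p_u|\le h/10$. Define $F_{uu}=0$ and, for $u\ne v$,
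$$F_{uv}=\frac{h-1}{2h-1}+\frac{p_u+p_v}{2h-2}-\frac{\sum_wp_w}{(2h-1)(2h-2)}.$$
The first term lies in $[1/3,1/2]$. The other two have absolute values at most $1/5$ and $2/15$. Thus $F_{uv}\in[0,1]$, and row $u$ sums to $h-1+p_u$.

Since $\theta\deg_H(u)\le20\tau$, the symmetric matrix $\mathbf Y=(1-\theta)\mathbf H+\theta\mathbf F$ satisfies
$$\sum_vY_{uv}=h-1,\qquad\sum_vH_{uv}Y_{uv}\ge\deg_H(u)-20\tau.\tag{2}$$

*A half-integral solution.* Consider all matrices in $[0,1]^{\Gamma\times\Gamma}$ with zero diagonal whose rows and columns both satisfy (2). The supports of the row constraints form a laminar family, and so do those of the column constraints. The incidence matrix of a union of two laminar families is totally unimodular [Schrijver, 2003, Chapter 41]. All bounds are integers, so this nonempty polytope contains a 0–1 matrix.

Average that matrix with its transpose. The result $\mathbf Y'$ is symmetric, has entries in $\{0,\frac12,1\}$, and satisfies (2). Relative to $\mathbf H$, each row loses mass at most $20\tau$ and gains mass at most $21\tau$. It therefore differs from $\mathbf H$ in at most $82\tau$ entries.

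*An integral solution.* The pairs of value $\frac12$ form a graph with even degrees. In each component, round the edges alternately up and down along an Euler tour. If the component has an even number of edges, all row sums are preserved. Otherwise only the sum at the starting node changes, by $+1$ or $-1$ as we choose.

The number of odd components is even, because $\sum_{u<v}Y'_{uv}=h(h-1)$ is an integer. Pair them up. The starting nodes $u,u'$ of two paired components have $Y'_{uu'}\in\{0,1\}$. Flip this pair, and choose the two rounding directions to compensate. The result is $(h-1)$-regular, with at most one further changed entry per row. ∎

### Proof of Lemma 2

Split $U$ into pairs $(v_i,v_i')$. For uniform $\boldsymbol\xi\in\{\pm1\}^m$, put
$$\mathbf r(\boldsymbol\xi)=\bar{\mathbf A}\sum_i\xi_i(\mathbf e_{v_i}-\mathbf e_{v_i'}).$$
Each $r_u$ is a sum of at most $L_u=|\mathcal N(u)\cap U|$ independent signs. Hence $\mathbb Er_u^4\le3L_u^2$ and
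$$\mathbb E\|\mathbf r\|_1\le\sum_u\sqrt{L_u}\le\mu:=\Big(N\sum_{v\in U}d_v\Big)^{1/2}.$$

Let $J_u$ be the integer nearest to $r_u/(2\tau_u)$, with a fixed rule for ties. For $j\ne0$, Markov's inequality gives
$$p_j:=\Pr[J_u=j]\le\frac{3L_u^2}{(2|j|-1)^4\tau_u^4}.$$
We have $p_0\ln(1/p_0)\le1-p_0$ and $p\ln(e/p)\le2\sqrt p$. So the Shannon entropy of $J_u$ is at most
$$2\sum_{j\ne0}\sqrt{p_j}\le\frac{\sqrt3\,\pi^2}{2}\frac{L_u}{\tau_u^2}\le\frac{9L_u}{\tau_u^2}.$$
By subadditivity, the vector $\mathbf J$ has entropy at most $m/40$.

By Markov's inequality, with probability at least $3/4$ the observed value of $\mathbf J$ has probability at least $e^{-m/10}$. There are at most $e^{m/10}$ such values. Also, $\|\mathbf r\|_1\le4\mu$ with probability at least $3/4$. Thus some set of sign vectors, of probability at least $\frac12e^{-m/10}$, shares one value of $\mathbf J$ and satisfies $\|\mathbf r\|_1\le4\mu$.

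By Hoeffding's inequality, a Hamming ball of radius $m/4$ has probability at most $e^{-m/8}$. This is smaller than $\frac12e^{-m/10}$ for $m\ge28$. So the set contains $\boldsymbol\xi,\boldsymbol\xi'$ at distance more than $m/4$. Take
$$\boldsymbol\chi=\sum_i\frac{\xi_i-\xi_i'}2(\mathbf e_{v_i}-\mathbf e_{v_i'}).$$
Its imbalance $(\mathbf r(\boldsymbol\xi)-\mathbf r(\boldsymbol\xi'))/2$ satisfies both bounds. ∎

### Proof of Theorem 1

For $b<8$ the claim follows from $\operatorname{cap}\le N$. Let $b\ge8$, and let $\Omega$ be shattered. By (1), it contains no cancelable pair.

For $\beta\in\{b,2b,4b,\dots\}$ with $\beta\le N$, put $\Omega_\beta=\{v\in\Omega:\beta\le b_v<2\beta\}$. Choose $U\subseteq\Omega_\beta$ of even size $2m\ge|\Omega_\beta|-1$, and set $\tau_u=b_u/400$. Suppose that
$$m\ge\frac{2^{14}N}{\rho\beta}+360\sum_u\frac{|\mathcal N(u)\cap\Omega_\beta|}{\tau_u^2}.\tag{3}$$
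Then Lemma 2 applies. Since $d_v\le2\beta/\rho$ on $U$, the resulting pair satisfies
$$\frac{\|\mathbf s\|_1}h\le32\sqrt{\frac{N\beta}{\rho m}}\le\frac\beta4.$$
Lemma 1 changes at most $\beta/4+82\beta/200+2\le\beta$ entries in each row of $P\cup Q$. It changes at most $\tau_u\le b_u$ entries in any other row $u$. So the pair is cancelable, a contradiction.

Hence (3) fails for every $\beta$. Summing over $\beta$ and using $N/(\rho\beta)\ge1$, we obtain
$$|\Omega|\le C\sum_\beta\frac N{\rho\beta}+C\sum_u\frac{d_u}{b_u^2}\le\frac{3CN}{\rho b}.$$
For (a), take $b=\epsilon$ and $\rho=\epsilon/\Delta$. For (b), take $b=\rho d_{\min}$. ∎

## B Proofs for Generalization

### Proof of Lemma 3

We use the halving argument of Alon et al. (2021). Fix two classes $i,j$. Let $\mathcal H$ consist of the maps $f^\star$, $f\in\mathcal F$, with all other classes replaced by $\star$. For $\mathcal G\subseteq\mathcal H$, let $w(\mathcal G)$ count the sets on which $\mathcal G$ realizes every $\{i,j\}$-labeling. By symmetry of the classes,
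$$w(\mathcal H)\le\sum_{l\le\kappa}\binom Nl\le(eN/\kappa)^\kappa.$$

Let $\mathcal G_{v,i}$ consist of the members of $\mathcal G$ with value $i$ at $v$. Then
$$w(\mathcal G)\ge w(\mathcal G_{v,i})+w(\mathcal G_{v,j}).$$
Indeed, a set counted on the right omits $v$. If it is counted twice, then its union with $\{v\}$ is also counted on the left.

Given $\phi\in\mathcal H$, scan the nodes in a fixed order, starting from $\mathcal G=\mathcal H$. At $v$, guess the class whose subfamily has larger $w$, breaking ties toward $i$. If $\phi(v)$ is the other class, output that class and restrict $\mathcal G$ accordingly. Otherwise output the guess and leave $\mathcal G$ unchanged. The output extends $\phi$ and is determined by the set of corrected nodes.

Each correction at least halves $w$, which stays at least one because $\phi\in\mathcal G$. So there are at most $L=\min\{N,\kappa\log_2(eN/\kappa)\}$ corrections. As $L\ge\kappa$, there are at most $(eN/L)^L\le(eN/\kappa)^L$ outputs.

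Finally, choose one output for each of the $\binom q2$ pairs of classes. Label each node by the class that wins all of its pairs, or by class 1 if there is none. The resulting labelings form $\mathcal C$. ∎

### Proof of Theorem 2

For $\phi\in\mathcal C$, let $R$ and $\hat R$ be its ordinary population and empirical errors. The multiplicative Chernoff bound gives $\Pr[R>\hat R+\sqrt{2\alpha R}]\le e^{-n\alpha}$. Take a union bound and solve the quadratic inequality. With probability at least $1-\delta$, every $\phi\in\mathcal C$ satisfies
$$R\le\hat R+\sqrt{2\alpha\hat R}+2\alpha.$$
If $\phi$ extends $f^\star$, then $\hat R\le\widetilde{\mathcal R}_S(f)$ and $\widetilde{\mathcal R}_{\mathcal D}(f)\le R+\operatorname{Unc}(f)$. ∎

### Proof of Corollary 1

Minimizers exist because there are finitely many maps $f^\star$. An optimal $f_0$ has $\operatorname{Unc}(f_0)\le\mathrm{OPT}$. By Hoeffding's inequality, $\widetilde{\mathcal R}_S(f_0)\le\mathrm{OPT}+\sqrt{\alpha/2}$ with probability at least $1-\delta$. Theorem 2 then gives
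$$\widetilde{\mathcal R}_{\mathcal D}(\hat f)\le2\,\mathrm{OPT}+\sqrt{\alpha/2}+\sqrt{2\alpha}+2\alpha.$$
This proves the first claim for $\alpha\le1$, and the claim is trivial otherwise. If $\mathrm{OPT}=0$, then almost surely $\widetilde{\mathcal R}_S(\hat f)=\operatorname{Unc}(\hat f)=0$. ∎

## C Proofs for Depth

### Proof of Theorem 3

Put $\gamma=\epsilon/500$ and $k=\lceil8N\Delta/\gamma^2\rceil$. Note that $\gamma^2\ge2\Delta\ln N$ and $k\ge8$. Let $V_\pm=\{v:f^\star(v)=\pm1\}$. If either set has fewer than $k$ nodes, a constant classifier suffices. Otherwise define
$$\mathcal K=\{\mathbf x_+-\mathbf x_-:\ \mathbf x_\pm\in[0,1]^{V_\pm},\ \|\mathbf x_\pm\|_1=k\}\subseteq\mathbb R^V.$$
We claim that every $\mathbf x\in\mathcal K$ satisfies
$$\|\bar{\mathbf A}\mathbf x\|_1+k\|\bar{\mathbf A}\mathbf x\|_\infty\ge4\gamma k.\tag{4}$$

We use dependent rounding [Srinivasan, 2001]. Given numbers $x_v\in[0,1]$ with integer sum $k$, it produces a random $k$-set $P$ with these marginals such that, for every set $J$,
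$$\Pr[J\subseteq P]\le\prod_{v\in J}x_v,\qquad\Pr[J\cap P=\emptyset]\le\prod_{v\in J}(1-x_v).$$
These inequalities bound the variance and the moment generating function of $|P\cap J|$ by those of independent rounding. So its variance is at most its mean, and Hoeffding's inequality applies.

Suppose that (4) fails. Round $\mathbf x_+$ and $\mathbf x_-$ independently to $P$ and $Q$, with imbalance $\mathbf s$. The variances of the $s_u$ sum to at most $2k\Delta$, so
$$\mathbb E\|\mathbf s-\bar{\mathbf A}\mathbf x\|_1\le\sqrt{2N\Delta k}\le\gamma k/2.$$
Moreover, since $N\ge2k$,
$$\Pr\big[\|\mathbf s-\bar{\mathbf A}\mathbf x\|_\infty>2\gamma\big]\le4Ne^{-2\gamma^2/\Delta}<1/2.$$
Some outcome therefore has $\|\mathbf s\|_1\le5\gamma k$ and $\|\mathbf s\|_\infty\le6\gamma$. Lemma 1 cancels this pair with at most $497\gamma+2\le\epsilon$ changes per row. This contradicts (1) and proves (4).

The left side of (4) is the maximum of $\mathbf x^\top\bar{\mathbf A}(\mathbf z+\mathbf z')$ over $\|\mathbf z\|_\infty\le1$ and $\|\mathbf z'\|_1\le k$. By the minimax theorem, there is one such pair for which $\boldsymbol\phi=\bar{\mathbf A}(\mathbf z+\mathbf z')$ satisfies $\mathbf x^\top\boldsymbol\phi\ge4\gamma k$ on all of $\mathcal K$.

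Apply this to the $k$ smallest entries of $\boldsymbol\phi$ on $V_+$ and the $k$ largest on $V_-$. The $k$-th smallest entry on $V_+$ exceeds the $k$-th largest on $V_-$ by at least $4\gamma$. Let $-a$ be their midpoint. Then $f^\star(v)(\phi_v+a)\ge2\gamma$ at all but $2k$ certified nodes.

Finally, $\|\bar{\mathbf A}\mathbf z'\|_1\le\Delta k$. So dropping $\mathbf z'$ changes at most $\Delta k/\gamma$ scores by more than $\gamma$. The total number of exceptions is at most $2k+\Delta k/\gamma=O(N\Delta^2/\epsilon^3)$. Each edge flip at $v$ changes $(\bar{\mathbf A}\mathbf z)_v$ by at most one, which gives the certificate. ∎

### Proof of Corollary 2

Keep $\gamma=\epsilon/500$. Over $\|\mathbf z\|_\infty\le1$ and $|a|\le2\Delta$, minimize the empirical mean of
$$\max\big\{0,\ 2-2y\big((\bar{\mathbf A}\mathbf z)_v+a\big)/\gamma\big\}.$$
This is a linear program. The loss is at most $8\Delta/\gamma$, and it dominates the adversarial 0–1 loss at budget $\gamma/2$.

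Apply Theorem 3 to an optimal $f$. Clipping $a$ to $[-2\Delta,2\Delta]$ preserves its margin guarantee, since $|(\bar{\mathbf A}\mathbf z)_v|\le\Delta$. So some feasible point has zero loss outside an event of probability at most $\mathrm{OPT}+C\Delta^2/\epsilon^3$.

The Rademacher complexity of the scores is at most
$$\frac1n\mathbb E\Big\|\sum_i\xi_i\bar{\mathbf A}\mathbf e_{v_i}\Big\|_1+\frac{2\Delta}{\sqrt n}\le3\sqrt{\frac{N\Delta}n}.$$
By symmetrization and contraction, the expected excess loss of the minimizer is at most $(12/\gamma)\sqrt{N\Delta/n}$. ∎

## D Proofs for Tightness

**Lemma 4.** *Let $\mathbf B\in\{0,1\}^{t\times m}$ be uniformly random, with $t\le2^{-12}m$. With probability at least $3/4$, we have $\|\mathbf B^\top\boldsymbol\lambda\|_1\ge m\|\boldsymbol\lambda\|_2/8$ for all $\boldsymbol\lambda\in\mathbb R^t$.*

*Proof.* For a column $\mathbf x_u$, the variable $\langle\mathbf x_u,\boldsymbol\lambda\rangle$ is a constant plus half a Rademacher sum. By symmetry and Khintchine's inequality, its mean absolute value is at least $\|\boldsymbol\lambda\|_2/4$. Symmetrization and contraction give
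$$\mathbb E\sup_{\|\boldsymbol\lambda\|_2\le1}\big(\mathbb E\|\mathbf B^\top\boldsymbol\lambda\|_1-\|\mathbf B^\top\boldsymbol\lambda\|_1\big)\le2\,\mathbb E\Big\|\sum_u\xi_u\mathbf x_u\Big\|_2\le2\sqrt{mt}.$$
By Markov's inequality, the supremum is at most $8\sqrt{mt}\le m/8$ with probability at least $3/4$. ∎

### Proof of Theorem 4

Partition $V$ into $\lceil N/\Delta\rceil$ blocks of nearly equal size. Split each block into two cliques of nearly equal size. For small $c$, each clique has at least $\Delta/5$ nodes.

In a block, let the smaller clique have $m$ nodes. Select
$$t=\big\lfloor2^{-12}\min\{m,m^2/\epsilon^2\}\big\rfloor$$
target nodes in the other clique. For small $c$ we have $t\ge2$. Join the targets to the smaller clique by a matrix $\mathbf B$ satisfying Lemma 4.

For any $\mathbf y\in\{\pm1\}^t$, the minimax theorem gives
$$\max_{\|\mathbf z\|_\infty\le1}\min_vy_v(\mathbf{Bz})_v=\min_{\boldsymbol\lambda}\|\mathbf B^\top(\mathbf y\odot\boldsymbol\lambda)\|_1\ge\frac m{8\sqrt t}\ge8\epsilon.$$
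Here $\boldsymbol\lambda$ ranges over probability vectors and $\odot$ is the entrywise product. Use these maximizers on the smaller cliques, zero elsewhere, and $a=0$. An attack changes each score by at most $\epsilon$, even if it joins different blocks. So the set of all targets is shattered, and it has the stated size $k$.

The last claim follows by the argument of Ehrenfeucht et al. (1989). Give mass $1/(2n)$ to each of $k-1$ targets and the remaining mass to the last one. Draw their labels uniformly. Each light target is unseen with probability at least $1/2$, and is then misclassified with probability at least $1/2$. The average risk is at least $(k-1)/(8n)\ge k/(16n)$. ∎

### Proof of Theorem 5

*Construction.* Take a clique $V_1$ of size $m$ and an independent set $V_0$ of size $t=\lfloor2^{-12}m\rfloor$. Join them by a uniformly random matrix $\mathbf B$, and call this graph $G_0$. Independently draw uniform labels $\mathbf y\in\{\pm1\}^{V_0}$.

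Add two hubs $o_+,o_-$ so that $V_2=V_1\cup\{o_+,o_-\}$ is a clique. Join each $v\in V_0$ to the hub $o_{y_v}$. Then $m\le\Delta\le N\le2m$, so $\epsilon<m^{2/3}/8$.

With probability tending to one, any two rows of $\bar{\mathbf A}$ differ in at least $t/4>2\epsilon$ positions. Indeed, the hub rows differ on all of $V_0$. Any other two rows differ independently with probability $1/2$ at each position of $V_0$, or at each position of $V_1$. We require this event, the event of Lemma 4, and the event in (b) below. They hold together for large $m$ with positive probability.

*Part (b).* Apply Theorem 1 and Lemma 3 to $G_0$ with budget $\epsilon'=C_1\sqrt m$. For a large constant $C_1$ we obtain $\ln|\mathcal C|\le t/36$, where $\mathcal C$ is independent of $\mathbf y$. A fixed labeling agrees with $\mathbf y$ on more than $2t/3$ nodes with probability at most $e^{-t/18}$. So with probability tending to one, no member of $\mathcal C$ does.

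Suppose that a one-layer GCN certifies $y_v$ at $v\in V_0$ in the full graph, with budget $\epsilon'+1$. Its score at $v$ depends only on row $v$. The adversary may delete the hub edge of $v$ and make $\epsilon'$ further changes in that row. Hence the same model without its hub coordinates certifies $y_v$ in $G_0$ with budget $\epsilon'$. This can happen at no more than $2t/3$ nodes.

*Separability under every attack.* We claim that for each $\mathbf M\in\mathcal B$ there is a vector $\mathbf z(\mathbf M)$, supported on $V_2$, with $y_v(\mathbf{Mz})_v>0$ for all $v\in V_0$. Otherwise Gordan's alternative gives a probability vector $\boldsymbol\lambda$ on $V_0$ with
$$\sum_v\lambda_vy_vM_{vu}=0\qquad\text{for all }u\in V_2.\tag{5}$$
At most $2\epsilon$ nodes of $V_0$ have an altered hub entry. The quantity $y_v(M_{vo_+}-M_{vo_-})$ is at least $-1$ at these nodes and equals $1$ at all others. By (5), the altered nodes carry at least half the mass of $\boldsymbol\lambda$. Thus $\|\boldsymbol\lambda\|_2\ge1/(2\sqrt{2\epsilon})$.

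Now use (5) on $V_1$, the row budgets and Lemma 4:
$$\epsilon\ge\|\mathbf B^\top(\mathbf y\odot\boldsymbol\lambda)\|_1\ge\frac m{16\sqrt{2\epsilon}}.$$
This gives $\epsilon\ge m^{2/3}/8$, a contradiction. Since $\mathbf M$ is symmetric, we can choose $\mathbf z(\mathbf M)$ as a function of the rows indexed by $V_2$.

*Part (a).* Every map $\psi$ on $\{0,1\}^p$ with $\psi(\mathbf 0)=\mathbf 0$ can be written as $\mathbf x\mapsto\operatorname{ReLU}(\mathbf{xW})\mathbf W'$. To see this, use one unit for each nonempty $J\subseteq[p]$, with weight $1$ on $J$ and $-p$ elsewhere. It is positive at a nonzero $\mathbf x$ exactly when $\operatorname{supp}\mathbf x\subseteq J$. The evaluation matrix is triangular with positive diagonal, hence invertible.

Merging consecutive weight matrices, a four-layer GCN can therefore compute
$$\mathbf M\,\psi_3\big(\mathbf M\,\psi_2(\mathbf M\,\psi_1(\mathbf M))\big)$$
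for arbitrary such row-wise maps, provided that their arguments are 0–1 matrices. Let $\psi_1$ and $\psi_2$ send each nonzero input to its own one-hot code.

A perturbed row determines its node, because clean rows are more than $2\epsilon$ apart. So row $u$ of $\mathbf M\psi_1(\mathbf M)$ is a sum of distinct one-hot vectors. It lists the closed neighbors of $u$ and their perturbed rows, and in particular it determines $u$. In the same way, row $u$ of the argument of $\psi_3$ is a 0–1 vector. It determines $u$ and the perturbed rows of all nodes within distance two of $u$.

Any two nodes of $V_2$ keep a common neighbor under attack, since $m>2\epsilon$. Hence $\psi_3$ can output $z_u(\mathbf M)$ for $u\in V_2$ and zero for $u\in V_0$. This proves (a).

*Part (c).* By Lemma 4, $\mathbf B$ has full row rank. Redefine $\mathbf z(\mathbf M)$ only when the rows indexed by $V_2$ are unperturbed. In that case choose it, supported on $V_1$, so that $\mathbf{Bz}$ equals $\mathbf y$ on the given subset and $-\mathbf y$ on the rest of $V_0$. The construction in (a) realizes this choice as well. ∎
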